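# Triangular Flows by Taylor's Formula: Statistical Consistency and Rates without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triangular flows estimate the Knöthe-Rosenblatt map by minimizing an empirical Kullback-Leibler divergence. Irons, Scetbon, Pal, and Harchaoui proved consistency and convergence rates for this estimator over $s$-smooth maps in dimension $d$. We prove their theorem using Taylor's formula, Fubini's theorem, and the variance of a sample mean. Averaging Taylor's formula over its base point removes the supremum over the function class, and a single truncation then gives all three regimes of convergence. The proof covers every $s$ and $d$ and arbitrary convex supports. When $d=2s$, it improves the factor $\log n$ to $\sqrt{\log n}$.

## 1 Introduction

A triangular flow represents a target density $f$ through a monotone triangular map $S^*$ that carries it to a known source density $g$:
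$$S^*\#f=g.$$
Given $n$ observations from $f$, one fits a map $S^n$ by maximum likelihood. The main theorem of Irons et al. [7, Theorem 3.5] states that near-maximizers over a ball of $s$-smooth maps containing $S^*$ are consistent, with
$$
\mathbb E\,\mathrm{KL}(S^n\#f\,\|\,g)\lesssim
\begin{cases}
n^{-1/2}, & d<2s,\\
n^{-1/2}\log n, & d=2s,\\
n^{-s/d}, & d>2s.
\end{cases}
$$

The difficulty is to control sample averages uniformly over a ball of smooth functions. Irons et al., like Schreuder [11], use the metric entropy of such balls and Dudley's integral, which in turn rests on symmetrization, a maximal inequality, and chaining. Kloeckner [9, Theorem C] has a shorter proof of the uniform bound. It relies on compactly supported smooth wavelets and the decay of wavelet coefficients, and applying it here also requires extending functions from the support of $f$ to $\mathbb R^d$.

Other methods cover part of the range. Bobkov and Ledoux [2] treat Lipschitz functions by Fourier analysis and smoothing, and obtain $\sqrt{\log n}$ in dimension two. Iyer and Venkatraman [8] use heat kernels to get the rate $n^{-1/2}$ in negative Sobolev spaces that contain point masses. For $d<2s$ on the cube, Wang and Marzouk [13] obtain the faster KL rate $n^{-2s/(2s+d)}$ from the entropy theory of M-estimators.

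**Contributions.** We give a proof that uses no covering numbers, symmetrization, concentration inequalities, basis expansions, or extension theorems. A smooth function is an integral of its derivatives against finitely many fixed kernels, so it suffices to control the sample means of those kernels. Evaluated at a random point, each kernel is a real random variable with a power tail bound, and the three rates are those of the ordinary law of large numbers for such a variable. The complete proof is in Sections 3.1 and 3.2. Section 4 gives further consequences, including the Wang-Marzouk rate.

The ingredients are classical. The integral formula is Sobolev's [12] (see [4, Chapter 4]), and we derive it below. The truncation is the one used for the weak law of large numbers [6]. Bounding the error by a quantity free of the test function is the principle behind Koksma's inequality and Kloeckner's decomposition method. Potentials serve a related purpose in optimal matching [1]. What we add is the combination of these ingredients, which we have not seen used for this bound.

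## 2 Triangular Flows

**Knöthe-Rosenblatt rearrangement.** A map $S=(S_1,\dots,S_d)$ is *upper triangular* if $S_k$ depends only on $x_k,\dots,x_d$. It is *monotone* if each $S_k$ is non-decreasing in $x_k$. For Lebesgue densities $f$ and $g$, there is exactly one such map with $S\#f=g$, up to $f$-null sets [3]. This is the KR map $S^*$.

**Kullback-Leibler objective.** Let $P$ be the law with density $f$, and write $Ph=\int h\,dP$ and $D_k=\partial/\partial x_k$. On an open convex set, a $C^1$ triangular map with all $D_kS_k>0$ is a diffeomorphism onto its image. Its loss function is
$$\psi_S=\log f-\log g\circ S-\sum_{k=1}^d\log D_kS_k .$$
A change of variables gives $P\psi_S=\mathrm{KL}(S\#f\,\|\,g)\ge0$.

**Statistical estimator of the KR map.** Let $P_n$ be the empirical measure of $n\ge2$ independent observations from $P$. An estimator $S^n$ with values in a class $\mathcal S$ has optimization error
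$$R_n=P_n\psi_{S^n}-\inf_{S\in\mathcal S}P_n\psi_S .$$
As in [7], expectations of nonmeasurable quantities are understood as outer expectations.

## 3 Statistical Consistency

We work under the three assumptions of [7].

**Assumption 3.1.** The supports $\mathcal X$ of $f$ and $\mathcal Y$ of $g$ are compact and convex.

**Assumption 3.2.** Each density has a positive lower bound on its support.

**Assumption 3.3.** For an integer $s\ge1$, each density has continuous derivatives up to order $s$ on its support.

Let $\Omega$ be the interior of $\mathcal X$, with volume $|\Omega|$ and diameter $\Delta$. The boundary of a convex set is null, so $P(\Omega)=1$. Let $C^s(\Omega)$ be the space of functions with bounded continuous derivatives up to order $s$, normed by
$$\|h\|_{C^s}=\max_{|\alpha|\le s}\sup_\Omega|D^\alpha h|.$$

**Definition 3.1.** Let $\mathcal U(s,d,M)$ be the set of upper triangular maps $S:\mathcal X\to\mathcal Y$ such that, on $\Omega$ and for every $k$,
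$$D_kS_k\ge 1/M,\qquad \|S_k\|_{C^s}\le M,\qquad \|D_kS_k\|_{C^s}\le M .$$

From now on, $\mathcal S$ is any nonempty subset of $\mathcal U(s,d,M)$. The class $\mathcal T(s,d,M)$ of [7] is one such subset, since it imposes the same lower bound and bounds every $D^\alpha S_k$ with $\alpha_k\le s+1$ and $\alpha_j\le s$ for $j>k$. Constants in our estimates depend only on $s,d,M,f,g$.

Each $S\in\mathcal S$ is an open map on $\Omega$, so it sends $\Omega$ into the interior of $\mathcal Y$. The functions $\log f$ and $\log g$ have bounded derivatives up to order $s$, and so does $\log$ on $[1/M,M]$. The chain rule therefore gives
$$B:=\sup_{S\in\mathcal S}\|\psi_S\|_{C^s}\lesssim 1. \tag{1}$$

### 3.1 An integral representation

Set $\sigma=\min\{s,3d/4\}$. Then $\sigma<d$ in all cases, $\sigma=s$ if $d\ge2s$, and $\sigma>d/2$ if $d<2s$.

**Proposition 3.2** (Sobolev's formula). *There are Borel kernels $K_\alpha$ on $\Omega\times\Omega$, indexed by $|\alpha|\le s$, such that for all $h\in C^s(\Omega)$ and $x\in\Omega$,*
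$$h(x)=\sum_{|\alpha|\le s}\int_\Omega K_\alpha(x,y)\,D^\alpha h(y)\,dy,
\qquad |K_\alpha(x,y)|\lesssim|x-y|^{\sigma-d}. \tag{2}$$

*Proof.* Since $\Omega$ is convex, Taylor's formula at any $z\in\Omega$ gives
$$h(x)=\sum_{|\alpha|<s}\frac{(x-z)^\alpha}{\alpha!}D^\alpha h(z)
+\sum_{|\alpha|=s}\int_0^1\frac{s\,t^{s-1}}{\alpha!}\,(x-z)^\alpha\, D^\alpha h\big(x+t(z-x)\big)\,dt. \tag{3}$$
Average over $z\in\Omega$. The terms with $|\alpha|<s$ give $K_\alpha(x,y)=(x-y)^\alpha/(\alpha!\,|\Omega|)$. These kernels are bounded, so they obey the estimate in (2).

For $|\alpha|=s$ the integrand is bounded in $(t,z)$, so Fubini's theorem applies. Substituting $y=x+t(z-x)$, with $dz=t^{-d}dy$, gives
$$K_\alpha(x,y)=\frac{s}{\alpha!\,|\Omega|}\int_0^1 t^{s-1-d}\Big(\frac{x-y}{t}\Big)^{\alpha}\,\mathbf 1\Big\{x+\frac{y-x}{t}\in\Omega\Big\}\,dt .$$
The indicator vanishes unless $|x-y|/t\le\Delta$. Since $\sigma\le s$ and $\sigma<d$,
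$$|K_\alpha(x,y)|\lesssim\int_{|x-y|/\Delta}^1t^{\sigma-1-d}\,dt\lesssim|x-y|^{\sigma-d}.\qquad\square$$

### 3.2 Statistical consistency

Define
$$Z_n=\sum_{|\alpha|\le s}\int_\Omega\big|(P_n-P)K_\alpha(\cdot,y)\big|\,dy,
\qquad
r_n=\begin{cases}
n^{-1/2}, & d<2s,\\
n^{-1/2}\sqrt{\log n}, & d=2s,\\
n^{-s/d}, & d>2s.
\end{cases}$$

**Lemma 3.3.** *Almost surely, $|(P_n-P)h|\le Z_n\|h\|_{C^s}$ for all $h\in C^s(\Omega)$. Moreover, $\mathbb EZ_n\lesssim r_n$.*

*Proof.* For the first claim, integrate (2) against $P_n-P$. Fubini's theorem applies because $\sup_x\int_\Omega|x-y|^{\sigma-d}dy<\infty$.

For the second claim, fix $\alpha$ and $y$, and let $\delta=\Delta n^{-1/d}$. Write $K_\alpha(\cdot,y)=k_0+k_1$, where $k_0$ is the part on $\{x:|x-y|\le\delta\}$. Bound the contribution of $k_0$ by its first moment and that of $k_1$ by its variance. Since $f$ is bounded, polar coordinates around $y$ give
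$$
\begin{aligned}
\mathbb E\big|(P_n-P)K_\alpha(\cdot,y)\big|
&\le 2P|k_0|+\sqrt{Pk_1^2/n}\\
&\lesssim\int_0^\delta r^{\sigma-1}dr+\Big(\frac1n\int_\delta^\Delta r^{2\sigma-d-1}dr\Big)^{1/2}.
\end{aligned}
$$
The first integral is $O(n^{-\sigma/d})$, which is $O(r_n)$. The second integral is $O(1)$ if $d<2s$, equals $(\log n)/d$ if $d=2s$, and is $O(n^{1-2s/d})$ if $d>2s$. The right side is thus $O(r_n)$, uniformly in $y$. Integrate over $y$ and sum over $\alpha$. $\square$

**Theorem 3.4.** *Suppose Assumptions 3.1-3.3 hold. Every estimator $S^n\in\mathcal S$ satisfies, almost surely,*
$$\mathrm{KL}(S^n\#f\,\|\,g)\le\inf_{S\in\mathcal S}\mathrm{KL}(S\#f\,\|\,g)+R_n+2BZ_n. \tag{4}$$
*In particular, if $S^*\in\mathcal S$, the following hold.*

1. *If $R_n=o_P(1)$, then $\mathrm{KL}(S^n\#f\,\|\,g)\to0$ in probability.*
2. *If $\mathbb ER_n\lesssim\mathbb E\sup_{S\in\mathcal S}|(P_n-P)\psi_S|$, or more generally if $\mathbb ER_n\lesssim r_n$, then*
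$$\mathbb E\,\mathrm{KL}(S^n\#f\,\|\,g)\lesssim r_n .$$

*Proof.* By (1) and Lemma 3.3, $\sup_{S\in\mathcal S}|(P_n-P)\psi_S|\le BZ_n$. Hence, for every $S\in\mathcal S$,
$$P\psi_{S^n}\le P_n\psi_{S^n}+BZ_n\le P_n\psi_S+R_n+BZ_n\le P\psi_S+R_n+2BZ_n .$$
This proves (4). The infimum there is zero when $S^*\in\mathcal S$, and both conclusions follow from $\mathbb EZ_n\lesssim r_n\to0$. $\square$

Taking $\mathcal S=\mathcal T(s,d,M^*)$ gives both assertions of [7, Theorem 3.5], with a smaller logarithmic factor when $d=2s$.

**Remark 3.1.** In [7], $M^*$ denotes a radius large enough that the class contains $S^*$. That paper asserts that Assumptions 3.1-3.3 provide such a radius, but on general convex supports its existence must be read as a hypothesis.

For example, let $f$ be uniform on $[0,1]^2$ and $g$ uniform on $\{0\le y_1\le y_2\le1\}$. Any $S\in\mathcal U(s,2,M)$ satisfies $S_2(x_2)\ge\sup_{x_1}S_1(x_1,x_2)\ge1/M$ on $\Omega$. So $S\#f$ misses a set of $g$-mass $M^{-2}$, and $\mathrm{KL}(S\#f\,\|\,g)\ge-\log(1-M^{-2})>0$ throughout the class. Inequality (4) holds regardless.

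When both supports are products of intervals, $S^*$ does lie in $\mathcal U(s,d,M)$ for large $M$ (compare [13, Proposition 2.1]). Indeed, the conditional densities $f_k,g_k$ of the $k$th coordinate given the later ones are then $C^s$ and bounded below, and their distribution functions $F_k,G_k$ are $C^s$. The implicit function theorem, applied to $G_k(S_k^*\mid S^*_{k+1},\dots,S^*_d)=F_k$ for $k=d,\dots,1$, shows that $S^*$ is $C^s$. Then $D_kS_k^*=f_k/(g_k\circ S^*)$ is also $C^s$ and bounded below.

**Uniform convergence.** As in [7], compactness turns convergence of the loss into convergence of the maps. The Supplement proves this corollary and the results of Section 4. None of them is needed for Theorem 3.4.

**Corollary 3.5.** *If $S^*\in\mathcal S$ and $R_n=o_P(1)$, then $\sup_\Omega|S^n-S^*|\to0$ in probability.*

## 4 Log-Concavity, Jacobian Flows, Fast Rates

Assumptions 3.1-3.3 remain in force. The first two results below are extensions given in [7], now with the rate $r_n$. We do not revisit that paper's separate results on slow rates, inverse maps, or coordinate ordering.

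**Sobolev-type rates under log-concavity.** Strong convexity of the loss converts the KL bound into a bound in the norm given by $\|S\|_f^2=\sum_kP\big[S_k^2+(D_kS_k)^2\big]$.

**Corollary 4.1.** *Suppose $S^*\in\mathcal S$ and $-\log g$ is $m$-strongly convex on $\mathcal Y$ for some $m>0$. Then $\mathbb E\|S^n-S^*\|_f^2\lesssim\mathbb ER_n+r_n$.*

**Jacobian flows.** Fix a depth $J$, and consider maps
$$S=U^J\circ\Sigma^J\circ\dots\circ U^1\circ\Sigma^1$$
from $\Omega$ into $\mathcal Y$. Here each $\Sigma^j$ is an orthogonal matrix. Each $U^j$ is triangular and obeys the three bounds of Definition 3.1 on an open convex set containing its inputs. The loss is $\psi_S=\log f-\log g\circ S-\log|\det\nabla S|$.

**Corollary 4.2.** *Theorem 3.4 holds for any nonempty class of such flows, with $S^*$ replaced by any flow that pushes $f$ to $g$. The constants now also depend on $J$.*

**Fast rates.** Rescaling the kernels gives the rate of Wang and Marzouk [13] without entropy estimates. They prove exponential tail bounds on the cube, while the following is a bound in expectation on convex supports.

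**Theorem 4.3.** *If $d<2s$ and $S^*\in\mathcal S$, then*
$$\mathbb E\,\mathrm{KL}(S^n\#f\,\|\,g)\lesssim\mathbb ER_n+n^{-2s/(2s+d)}.$$

## Supplement

### A.1 Proof of Corollary 3.5

By Theorem 3.4, it suffices to show that every deterministic sequence $S^{(j)}\in\mathcal S$ with $P\psi_{S^{(j)}}\to0$ converges uniformly to $S^*$ on $\Omega$.

These maps are uniformly bounded and uniformly Lipschitz on $\Omega$. By the Arzelà-Ascoli theorem, every subsequence has a further subsequence converging uniformly to a continuous monotone triangular map $S$. Along it, $S^{(j)}\#f\to S\#f$ weakly. Pinsker's inequality gives $S^{(j)}\#f\to g$ in total variation, so $S\#f=g$. By uniqueness of the KR map and continuity, $S=S^*$ on $\Omega$. $\square$

### A.2 Proof of Corollary 4.1

Let $S\in\mathcal S$. The midpoint $\bar S=(S+S^*)/2$ lies in the convex set $\mathcal U(s,d,M)$. Since $-\log$ is $M^{-2}$-strongly convex on $(0,M]$,
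$$0\le P\psi_{\bar S}\le\tfrac12P\psi_S+\tfrac12P\psi_{S^*}-\tfrac18\min\{m,M^{-2}\}\,\|S-S^*\|_f^2 .$$
As $P\psi_{S^*}=0$, this gives $\|S-S^*\|_f^2\lesssim P\psi_S$. Now apply (4) and Lemma 3.3. $\square$

### A.3 Proof of Corollary 4.2

Each flow is a diffeomorphism onto its image, so $P\psi_S=\mathrm{KL}(S\#f\,\|\,g)$. Its log-determinant is the sum of the $Jd$ functions $\log D_kU^j_k$, each composed with the preceding layers. The chain rule therefore gives (1). The proof of Theorem 3.4 uses no other property of the class. $\square$

### A.4 Proof of Theorem 4.3

Hilbert space arguments for Sobolev classes with $d<2s$ appear in [10], and kernels with a free scale parameter are used for smoothing splines in [5]. We construct such kernels as in Proposition 3.2.

*Step 1: removing the intermediate derivatives.* Let $w(t)=t^{s-1}(1-t^s)^s/(s-1)!$. All derivatives of $w$ of order less than $s$ vanish at $0$ and $1$, except that $w^{(s-1)}(0)=1$. Also, $|w(t)|+|w^{(s)}(t)|\lesssim t^{s-1}$ on $[0,1]$. Integrating by parts $s$ times gives, for $u\in C^s[0,1]$,
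$$u(0)=\int_0^1\big[(-1)^sw\,u^{(s)}-w^{(s)}u\big]\,dt .$$
With $u(t)=h(x+t(z-x))$, this reads
$$h(x)=\sum_{|\alpha|\in\{0,s\}}\int_0^1a_\alpha(t)\,(x-z)^\alpha\, D^\alpha h\big(x+t(z-x)\big)\,dt,$$
where $a_0=-w^{(s)}$ and $a_\alpha=s!\,w/\alpha!$ for $|\alpha|=s$.

These terms have the form of the remainder in (3), with weights $|a_\alpha(t)|\lesssim t^{s-1}$. The same averaging and substitution therefore give (2) with new kernels $L_\alpha$, indexed only by $|\alpha|\in\{0,s\}$. Since $2\sigma>d$, we have $\sup_x\int_\Omega L_\alpha(x,y)^2dy\lesssim1$. Set $L_\alpha(x,y)=0$ for $y\notin\Omega$.

*Step 2: rescaling.* Let $0<\rho\le1$ and fix $x\in\Omega$. Apply Step 1 at the point $x$ to the function $y\mapsto h(x+\rho(y-x))$, which lies in $C^s(\Omega)$ by convexity. This gives
$$h(x)=\sum_{|\alpha|\in\{0,s\}}\rho^{|\alpha|}\int_\Omega L^\rho_\alpha(x,y)\,D^\alpha h(y)\,dy,
\qquad L_\alpha^\rho(x,y)=\rho^{-d}L_\alpha\Big(x,\,x+\frac{y-x}{\rho}\Big),$$
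and $\sup_x\int_\Omega L^\rho_\alpha(x,y)^2dy\lesssim\rho^{-d}$. Define $W\ge0$ by
$$W^2=\sum_{|\alpha|\in\{0,s\}}\int_\Omega\big[(P_n-P)L^\rho_\alpha(\cdot,y)\big]^2dy .$$
The Cauchy-Schwarz inequality and the variance of a sample mean give, respectively,
$$|(P_n-P)h|\lesssim W\big(\|h\|_{L^2(\Omega)}+\rho^s\|h\|_{C^s}\big),
\qquad \mathbb EW^2\lesssim\frac1{n\rho^d}. \tag{5}$$

*Step 3: the likelihood.* For $S\in\mathcal S$ we have $Pe^{-\psi_S}=\int_{S(\Omega)}g\le1$. Since $e^{-v}-1+v\ge e^{-B}v^2/2$ for $|v|\le B$, and $f$ is bounded below,
$$P\psi_S\ge P\big(e^{-\psi_S}-1+\psi_S\big)\gtrsim\|\psi_S\|_{L^2(\Omega)}^2. \tag{6}$$
In particular $\psi_{S^*}=0$ on $\Omega$, so $P_n\psi_{S^n}\le R_n$. Write $\ell=P\psi_{S^n}$. By (1), (5), and (6), there are constants $C,C'$ with
$$\ell\le R_n+CW\big(\sqrt\ell+\rho^s\big)\le R_n+\tfrac12\ell+C'\big(W^2+\rho^{2s}\big).$$
Hence $\mathbb E\ell\lesssim\mathbb ER_n+(n\rho^d)^{-1}+\rho^{2s}$. Choosing $\rho=n^{-1/(2s+d)}$ completes the proof. $\square$
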